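\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Nl}{\mathcal{N}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tq}{\tilde q}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Degeneration of the MH-CMA Sampler at Large Constant Learning Rates, and its Critical Rate on Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-one MH-CMA is a Metropolis-Hastings sampler which learns its proposal covariance from an evolution path. Its ergodicity was proved for decaying learning rates, assuming a bound in probability. This paper studies it with constant rates in large dimension $n$: a covariance rate $\lambda/n^2$, a step-size rate of order $1/n$, and a path whose memory lies between $\sqrt n/2$ and $n^{1-\delta}$. If $\lambda$ exceeds a constant depending only on the targeted acceptance rate, then for every target density the proposal almost surely degenerates exponentially fast. The probability bound then fails, and the empirical measure does not converge to the target. For Gaussian targets we find the exact threshold, which is $\lambda\simeq2.38^2$ at acceptance rate $0.234$. Exponential degeneration has positive probability above it and probability zero below it. Below it we also compute the time needed to correct a very ill-conditioned initial covariance, which is smallest at half the critical rate. We do not prove the probability bound itself below the threshold.
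\end{abstract}

\section{Introduction}

An adaptive Markov Chain Monte Carlo (MCMC) algorithm draws samples $(X_t)_t$ for a target $\pi$ and uses them to tune a parameter $\theta_t$ of its own kernel. How fast it does so is set by learning rates. With small rates, a poor initial proposal is kept for a long time. With large rates, the parameter mostly follows noise and may be lost altogether.

The convergence theory of these algorithms is mainly concerned with rates that tend to zero \cite{hst,am,rr}. In that regime, the stability of unconstrained parameters was obtained for particular algorithms and classes of targets in \cite{sv,v1,v2}. For kernels with enough continuity, Chotard \cite{cho} reduced ergodicity to that of the fixed kernels and to two conditions:
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} the laws of $(X_t,\theta_t)$ form a tight family;
\item\label{B2} the distance from $\theta_t$ to $\theta_{t+1}$ tends to $0$ in probability.
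\end{enumerate}
He applied this to the rank-one MH-CMA, which borrows from the optimizer CMA-ES \cite{ho} an \textit{evolution path}, that is, a discounted sum of about $1/c_c$ recent accepted steps, and a covariance learning rate $c_1\sim(5/3)/n^2$. There \ref{B1} is assumed, and \ref{B2} is forced by a geometric decay of the rates which is not meant for practice. This leaves open which rates the sampler can sustain while it learns, and how long learning takes.

This paper addresses both questions for constant rates and large $n$, with $c_1\sim\lambda/n^2$ and a targeted acceptance rate $\alpha_*<1/2$. We say that the proposal \textit{degenerates} if its covariance moves away at linear speed in the affine-invariant distance.
\begin{itemize}
\item \textit{Every target} (theorem~\ref{th:all}). Suppose that $n^{\delta-1}\le c_c\le2/\sqrt n$ and that the step-size rate is at most $\lambda/n$. If $\lambda\alpha_*^2$ exceeds an absolute constant, the proposal degenerates almost surely, for every target density and every initial condition. No regularity or tail assumption is made.
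\item \textit{Gaussian targets} (theorem~\ref{th:gauss}). Suppose that $n^{\delta-1}\le c_c\le n^{-\delta}$ and that the step-size rate is of order $1/n$. Let $\ell$ solve $2\Phi(-\ell/2)=\alpha_*$, so that $\ell\simeq2.38$ for $\alpha_*=0.234$. Degeneration has positive probability if $\lambda>\ell^2$, although the acceptance rate stays on target. It has probability zero if $\lambda<\ell^2$. From a very ill-conditioned start, an explicit logarithmic measure of ill-conditioning moves at the speed
\begin{equation}\label{eq:r}
r:=\frac{\alpha_*\,\lambda\,(\lambda-\ell^2)}{2\,c_c\,n^3}\enspace,
\end{equation}
up to a relative error which vanishes as $n\to\infty$.
\end{itemize}
So the constant $2.38$ of Roberts, Gelman and Gilks \cite{rgg}, which gives the best scale of the proposal, also gives the largest and the best rate at which to learn its shape. Formula \eqref{eq:r} shows as well that a longer path speeds up learning without lowering the threshold.

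The two terms of \eqref{eq:r} have different origins. Random rank-one updates spread the eigenvalues apart, as in any product of random matrices \cite{new}. The Metropolis rule shortens the path in the directions where the proposal is wide, which pulls them together. The difficulty is that no mixing estimate is available for a nearly singular proposal. We use time reversal instead. The argument combines the forward-backward martingales of Lyons and Zheng \cite{lz} with an entropy bound in the spirit of \cite{gpv}, and with the Gaussian approximation of the acceptance ratio out of equilibrium used in \cite{crr,jlm}. On the optimization side, evolution paths were analysed on linear functions in \cite{cah}, and linear convergence of CMA-ES on ellipsoidal functions was proved in \cite{gis}; see \cite{gis2} for a recent account and \cite{mul} for the analogy with adaptive MCMC. We know of no earlier threshold for a sampler with an evolution path.

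Three limits of the results should be noted. Below the threshold we exclude degeneration, but we do not prove \ref{B1}. We make no claim of exact sampling, since constant rates do not provide \ref{B2}. Finally, the default values of $c_1$, $c_c$ and $\alpha_*$ in \cite{cho} are covered by theorem~\ref{th:gauss}, but its initial step-size rate $1$ is not: we use the order $1/n$ customary for the $(1+1)$-CMA-ES \cite{ish}.

Section~\ref{sec:setting} defines the algorithm. Section~\ref{sec:main} gives the conditions, the intermediate results and the two theorems, and section~\ref{sec:appli} draws consequences for tuning. The appendix shows that degeneration ruins the empirical measure.

\section{Setting and Notations}\label{sec:setting}

\subsection{Notations}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard normal distribution function. The affine-invariant distance between positive definite matrices is $d(A,B):=\|\log(A^{-1/2}BA^{-1/2})\|_F$. We set $L:=\log n$, $\Delta f_t:=f_{t+1}-f_t$ and $[y]_x:=\max(-x,\min(y,x))$. The past at time $t$ is $\F_t$, and $\E_t$, $\Pr_t$ are conditional on it. The letters $K$ and $\eta$ denote positive constants which may change from line to line. They never depend on $n$, the target or the initial condition. An event holds \textit{with overwhelming probability} (w.o.p.) if, for every $j$, its conditional probability is at least $1-n^{-j}$ for large $n$.

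\subsection{Setting}

The target has a density $g_\pi$ on $\mathbb R^n$. The state is $(X_t,\sigma_t,C_t,p_t)$, and the parameter $\theta_t$ is the proposal covariance $S_t:=\sigma_t^2C_t$. Given independent $z_t\sim\Nl(0,\Id)$, let $v_t:=S_t^{1/2}z_t$. The candidate $Y_t:=X_t+v_t$ is accepted with probability $\alpha_t:=\alpha(X_t,Y_t)$, where $\alpha(x,y):=\min(1,g_\pi(y)/g_\pi(x))$, or $1$ if $g_\pi(x)=0$. Let $I_t$ be the indicator of acceptance and $A_t:=\E_tI_t$. At every step
\[
\sigma_{t+1}=\sigma_te^{h_t},\qquad h_t:=\beta\,\frac{\alpha_t-\alpha_*}{1-\alpha_*}\enspace.
\]
Put $c:=c_c$, $\rho:=1-c$, $\omega:=\sqrt{1-\rho^2}$ and $a:=c_1/(1-c_1)$. On acceptance, $X_{t+1}=Y_t$ and
\[
p_{t+1}=\rho p_t+\omega\frac{v_t}{\sigma_t},\qquad
C_{t+1}=\frac{C_t+a\,p_{t+1}p_{t+1}^T}{b_t^{1/n}},\qquad
b_t:=1+a\,p_{t+1}^TC_t^{-1}p_{t+1}\enspace.
\]
On rejection, $X_t$, $p_t$ and $C_t$ are unchanged and $b_t:=1$. The determinant of $C_t$ is constant. This is the algorithm of \cite[Section~4.2]{cho} with decay factor $\gamma=1$. It commutes with invertible affine maps and with the rescalings $(\sigma,C,p)\mapsto(\sigma/x,x^2C,xp)$. The event of degeneration is
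\[
\D:=\Big\{\liminf_{t\to\infty}d(S_0,S_t)/t>0\Big\}\enspace.
\]
Clearly \ref{B1} fails whenever $\Pr(\D)>0$.

We will use the following fact: a run of rejections beginning at a stopping time satisfies
\begin{equation}\label{eq:run}
\Pr\Big(\sum_{\rm run}\alpha_t>y\Big)\le e^{-y},\qquad \Pr\Big(\sum_{\rm run}A_t>y\Big)\le e^{-y}\enspace.
\end{equation}
Indeed, $\prod(1-I_t)e^{\alpha_t}$ and $\prod(1-I_t)e^{A_t}$ are supermartingales.

\section{Main Results}\label{sec:main}

\subsection{Conditions}

The rates depend on $n$. The first condition is in force throughout.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} The numbers $\alpha_*,\delta\in(0,1/2)$ are fixed, $n^{\delta-1}\le c\le n^{-\delta}$, and $\lambda_n:=n^2a$ converges to some $\lambda\in(0,\infty)$.
\item\label{H2} The target is arbitrary, $c\le2/\sqrt n$, and $0<\beta\le\lambda/n$.
\item\label{H3} The target is a non-degenerate Gaussian, and $\delta\le n\beta\le1/\delta$.
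\end{enumerate}
Note that $c\le\omega^2\le2c$, $|h_t|\le\beta$ and $h_t\le\beta\alpha_t$. Under \ref{H3} we normalize so that $\pi=\Nl(0,\Id)$ and $\det C_0=1$, and we set $m_t:=\tr S_t$. A set of initial conditions is \textit{admissible} if $|C_0^{-1/2}p_0|$ is bounded on it and, under \ref{H3}, so are $|X_0|$ and $|\log m_0|$. No bound is put on $C_0$, and any single initial condition is admissible.

\subsection{Time Averages}

For a random sequence $f$, we write $\langle f\rangle\le\epsilon_n$ if, for each large enough $n$, the variable $\sup_t\sum_{s<t}(f_s-\epsilon_n)$ is bounded in probability, uniformly over each admissible set. How large $n$ must be does not depend on the target or on that set. We write $f\lesssim g$ if $\langle f-g\rangle\le n^{-\eta}$ for some $\eta$, and $f\approx g$ if both $f\lesssim g$ and $g\lesssim f$. A set of times is \textit{rare} if its indicator satisfies $\langle\ind\rangle\le n^{-j}$ for every $j$. Three rules are used repeatedly.
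\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If $f_t$ is $\F_{t+1}$-measurable and $\E_tf_t^2$ is bounded by a function of $n$, then $\langle\pm(f_t-\E_tf_t)\rangle\le n^{-j}$ for every $j$, by Kolmogorov's maximal inequality. The same holds for variables attached to successive blocks of time. In particular, the failures of events which hold w.o.p.\ are rare.
\item\label{R2} If $F_t\ge0$ and $F_0$ is bounded on admissible sets, then $\Delta F\gtrsim0$. If $|F_t|$ is bounded by a function of $n$, then $\Delta F\approx0$.
\item\label{R3} If $f\approx0$ then $L^Kf\approx0$. If moreover $f\ge0$, then $\sqrt f\approx0$.
\end{enumerate}

\subsection{The Evolution Path}

Let $\hat p_t:=C_t^{-1/2}p_t$, $\tilde p_t:=\rho\hat p_t+\omega z_t$, $Q_t:=|\hat p_t|^2$ and $\tilde Q_t:=|\tilde p_t|^2$. On acceptance, $b_t=1+a\tilde Q_t$. For $k\in\{\lceil n/2\rceil,n\}$, let $E$ consist of the first $k$ columns of $\Id$, and let $\Pi_t$ be the orthogonal projection on the range of $C_t^{1/2}E$. We follow three functions of $C_t$:
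\[
F^k:=\tfrac1k\log\det(E^TCE),\qquad F^+:=\log\tr C,\qquad F^-:=\log\tr C^{-1}\enspace.
\]
They are paired with the trace-one matrices $B^k:=\Pi/k$, $B^+:=C/\tr C$ and $B^-:=C^{-1}/\tr C^{-1}$. With the matching superscript, set $q_t:=\hat p_t^TB_t\hat p_t$ and $\tq_t:=\tilde p_t^TB_t\tilde p_t$. On acceptance, the determinant lemma and the Sherman-Morrison formula give
\begin{equation}\label{eq:table}
\begin{aligned}
\Delta F^k&=\tfrac1k\log(1+ak\tq^k)-\tfrac1n\log b, & q^k_{t+1}&=\tq^k\,b^{1/n}/(1+ak\tq^k),\\
\Delta F^+&=\log(1+a\tq^+)-\tfrac1n\log b, & q^+_{t+1}&=\tq^+b^{1/n}/(1+a\tq^+),\\
\Delta F^-&=\log(1-a\tq^-/b)+\tfrac1n\log b,\quad & q^-_{t+1}&=\tq^-b^{1/n-2}/(1-a\tq^-/b).
\end{aligned}
\end{equation}
In each case $|\Delta F|\le\log b$ and $q_{t+1}\le b^{1/n}\tq$.

\begin{lemma}\label{lem:reg}
Fix a finite list of $\F_t$-measurable vectors $w$ and symmetric matrices $B$. Outside a rare set of times:
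\begin{enumerate}[label=(\alph*)]
\item $|w\cdot z_t|\le L|w|$ and $|z_t^TBz_t-\tr B|\le L^2\|B\|_F$;
\item if $I_t=1$, then $|q^k_t-1|+|\tq^k_t-1|\le n^{-\delta/3}$ and $\tq_t^\pm\le L^3/c$.
\end{enumerate}
Furthermore, if $f$ vanishes outside a rare set and $|f_t|\le n^K(1+|z_t|^2+I_tQ_t)$, then $f\approx0$.
\end{lemma}

\begin{proof}
Let $G_t:=2|z_t|^2+4\xi^2/\omega^2$, where $\xi$ is the component of $z_t$ along $\hat p_t$. As $n\omega^2\ge n^\delta$, we have $G_t\le3n$ w.o.p., and $\E_t(G_t-3n)_+\le n^{-j}$. On acceptance,
\begin{equation}\label{eq:Q}
Q_{t+1}\le\tilde Q_t\le(1-\omega^2/2)Q_t+(\omega^2/2)G_t\enspace.
\end{equation}
Applying the convex function $(y-3n)_+$ and summing,
\[
\sum_{s<t}I_s(Q_s-3n)_+\le2Q_0/\omega^2+\sum_{s<t}(G_s-3n)_+\enspace.
\]
This proves the last claim, and shows that acceptances with $Q_t>4n$ are rare. Property (a) holds w.o.p.\ by the Gaussian and chi-square tail bounds.

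Discard the times where (a) fails or $G_t>3n$, and the acceptances with $Q_t>4n$. Discard also the $\lceil L^2/c\rceil$ acceptances which follow each of these times or time $0$. The discarded set is rare. At a remaining acceptance, and at the $\lceil L^2/c\rceil$ acceptances before it, $\tilde Q\le4n$ and
\begin{align*}
\tq^k-1&=\rho^2(q^k-1)+O(\omega L^2/\sqrt n), & q^k_{t+1}&=\tq^k+O(1/n),\\
(\tq^\pm)^{1/2}&\le\rho(q^\pm)^{1/2}+2\omega L, & q^\pm_{t+1}&\le(1+4a)\tq^\pm.
\end{align*}
Iterating from values at most $4n$ gives (b).
\end{proof}

The rare set will be enlarged finitely many times, and the times outside it are called \textit{regular}. The last claim of the lemma allows us to ignore the other times in all the expansions below.

The target acts on the path through the \textit{selection term}
\[
\Sel_t:=nI_t\big[2\rho\omega\,\hat p_t^TB_tz_t+\omega^2(z_t^TB_tz_t-1)\big]\enspace,
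\]
which carries the same superscript as $B$.

\begin{lemma}\label{lem:bal}
For each of the matrices $B$ above,
\begin{equation}\label{eq:bal}
n\omega^2I(\tq-1)\approx\Sel+n\rho^2I(q_{t+1}-\tq)\enspace.
\end{equation}
In particular $n\omega^2I(\tq^k-1)\approx\Sel^k-\lambda_n(k/n)I$. With $u:=a/(n\omega^2)$, we also have $\Delta F^k/u\approx n\omega^2I(\tq^k-\tq^n)$.
\end{lemma}

\begin{proof}
Expanding $\tq$ shows that the two sides of \eqref{eq:bal} differ by $n\rho^2\Delta q$. At regular times $\Delta q=\Delta\min(q,4n)$, so \ref{R2} applies. At regular acceptances, \eqref{eq:table} gives $q^k_{t+1}-\tq^k=-ak(1+O(n^{-\eta}))$ and $\Delta F^k=a(\tq^k-\tq^n)+O(a^2n)$. Finally $a^2n/u=O(c)$.
\end{proof}

Next, the shape $C_t$ hardly moves during slightly more than $n$ steps. Say that $S$ is \textit{$\epsilon$-close} to $\bar S$ if $\|\bar S^{-1/2}S\bar S^{-1/2}-\Id\|_F\le\epsilon$.

\begin{lemma}\label{lem:freeze}
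Consider a block of $T\le n^{1+\delta/4}$ steps starting at a time $t_0$ with $Q_{t_0}\le4n$. Then w.o.p., throughout the block, $|z_t|^2\le2n$, $Q_t\le4n$, and $C_t$ is $Ka\sqrt{nT(T+n)/c}$-close to $C_{t_0}$, where $K$ is absolute. This bound is $O(n^{-\delta/4})$.
\end{lemma}

\begin{proof}
The first two claims, and $\tilde Q_t\le4n$, follow from $G_t\le3n$ and \eqref{eq:Q}. Take $C_{t_0}=\Id$ and stop when $\|C_t\|>2$. Until then, the vectors $v_t/\sigma_t$ are conditionally centred Gaussian with covariance at most $2\,\Id$. So $\E\exp(\frac18\sum(e\cdot v_t/\sigma_t)^2)\le2^{T/2}$ for each unit vector $e$. A $1/4$-net of $9^n$ points yields $\|\sum v_tv_t^T/\sigma_t^2\|\le K(T+n)$ w.o.p.

Let $\mathsf P$ be the matrix whose columns are the successive new paths. It is the image of the accepted vectors $v_t/\sigma_t$ under a convolution of norm at most $\omega/c$, plus $p_{t_0}(\rho,\rho^2,\dots)$. Hence $\|\mathsf P\|^2\le K(T+n)/c$, while $\|\mathsf P\|_F^2\le8nT$. Now $C_t$ is a combination of $\Id$ and of the matrices $a\,p_{s+1}p_{s+1}^T$, with coefficients in $[1-4aT,1]$. Thus $\|C_t-\Id\|_F\le4aT\sqrt n+a\|\mathsf P\|\|\mathsf P\|_F$. This is the stated bound, and it shows that the stop does not occur.
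\end{proof}

If $S$ is $\epsilon$-close to $\bar S$ with $\epsilon$ small, diagonalization shows that the ratio of the densities of $\Nl(0,S)$ and $\Nl(0,\bar S)$, in either order, is $1+O(\epsilon)$ in the $L^{16}$ norm of either law. Given matrices $\bar S_t$ fixed at the start of a block, let $\overline\Pr$ be the law of the block when the $v_t$ are independent with laws $\Nl(0,\bar S_t)$, all other rules being unchanged. By the Cauchy-Schwarz inequality, every event $\mathcal B$ satisfies
\begin{equation}\label{eq:transfer}
\Pr\big(\mathcal B,\ S_t\text{ is $\epsilon$-close to }\bar S_t\text{ for all }t\big)\le e^{K\epsilon^2T}\;\overline\Pr(\mathcal B)^{1/2}\enspace.
\end{equation}

\subsection{Degeneration for Every Target}

The acceptance rule sees only the current position, and the position says little about the latest steps. This limits the selection term, whatever the target.

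\begin{lemma}\label{lem:sel}
Under \ref{H2}, if $\lambda\ge1$, then $\langle\pm\Sel^k\rangle\le K\sqrt\lambda$ for an absolute constant $K$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. The part of $\Sel^k$ which is quadratic in $z_t$ has conditional mean at most $2\omega^2\sqrt{2k}\le12$ in absolute value. It remains to treat $f_t:=\omega I_t\hat p_t^T\Pi_tz_t$.

Cut time into blocks of length $T:=\lfloor n/\lambda\rfloor$. A block starting with $Q>4n$ either has no acceptance, and contributes nothing, or contains a rare time. In the other blocks, \ref{R1} lets us replace $f_t$ by $\ind\{Q_t\le4n\}\E_tf_t$. As $\sqrt{nT}\le K\sqrt\lambda\,T$, it suffices to prove that w.o.p.
\begin{equation}\label{eq:goal}
\Big|\sum_{\rm block}\E_tf_t\Big|\le K\sqrt{nT}\enspace.
\end{equation}

\textit{Freezing.} Normalize so that the block starts at time $0$ with $X_0=0$, $\sigma_0=1$ and $C_0=\Id$. The transformed matrix $E$ can be taken with orthonormal columns. Define $\bar\sigma_t$ by rounding $\log\sigma_t$ down to $\beta\mathbb Z$. Then $|\log\bar\sigma_t|\le2$, and the \textit{pattern} $(I_t,\bar\sigma_t)_{t<T}$ takes at most $6^T$ values. On the event of lemma~\ref{lem:freeze}, $C_t$ is $\epsilon$-close to $\Id$ and $S_t$ is $\epsilon$-close to $\bar\sigma_t^2\Id$, with $\epsilon=K\sqrt{\lambda/(nc)}$. Put
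\[
H(x,\sigma):=\sigma^{-1}EE^T\int v\,\alpha(x,x+v)\,\Nl(0,\sigma^2\Id)(dv)\enspace.
\]
We have $\E_tf_t=\omega\,p_t^TE(E^TC_tE)^{-1}E^T\,\E_t[I_tv_t]/\sigma_t$. Testing against unit vectors, the bound on density ratios and H\"older's inequality give
\[
|\E_tf_t-\omega\,p_t\cdot H(X_t,\bar\sigma_t)|\le K\omega\sqrt n\,\epsilon\le K\sqrt\lambda,\qquad |H(X_t,\bar\sigma_t)|\le KA_t^{7/8}\enspace.
\]
Let $t_1<\dots<t_N$ be the acceptance times, $\xi_i:=v_{t_i}/\bar\sigma_{t_i}$ and $x_i:=\sum_{l\le i}\bar\sigma_{t_l}\xi_l$. Computing the path with $\bar\sigma$ in place of $\sigma$ changes it by at most $K\beta\sqrt{n/c}=o(1)$. For $0\le i\le N$, let $H_i$ be the sum of $H(x_i,\bar\sigma_t)$ over the times spent at $x_i$, and let $g_i:=\omega^2\sum_{l\ge i}\rho^{l-i}H_l$. Exchanging the sums,
\begin{equation}\label{eq:exch}
\sum_{\rm block}\E_tf_t=\omega^{-1}p_0\cdot g_0+\sum_{i=1}^N\xi_i\cdot g_i+O(\sqrt{nT})\enspace.
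\end{equation}

\textit{Size of the coefficients.} Let $\tau_i$ be the time spent at $x_i$, and $\mathcal E_i$ the sum of the $A_t$ during that time. H\"older's inequality gives $|H_i|^4\le K\tau_i^{1/2}\mathcal E_i^{7/2}\le K(\tau_i+\mathcal E_i^7)$. By \eqref{eq:run}, the $\mathcal E_i-1$ are dominated by independent exponential variables. So w.o.p.
\begin{equation}\label{eq:four}
\sum_i|H_i|^4\le KT\enspace.
\end{equation}
By the inequalities of Young and Cauchy-Schwarz, \eqref{eq:four} implies that $\sum|g_i|^4$, $\sum|g_i|^2$ and $|g_0|^2/\omega^2$ are at most $KT$. In particular the first term of \eqref{eq:exch} is $O(\sqrt{nT})$.

\textit{Reading the walk backwards.} Fix a pattern and take $\bar S_t:=\bar\sigma_t^2\Id$. Under $\overline\Pr$, the $\xi_i$ attached to this pattern are independent standard Gaussians, and $g_i$ is a function of $(x_i,\dots,x_N)$. Given these points, $\xi_i$ is Gaussian with covariance at most $\Id$ and mean
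\[
\bar\xi_i:=\bar\sigma_{t_i}x_i\Big/\sum_{l\le i}\bar\sigma_{t_l}^2\enspace.
\]
Outside an event of probability $e^{-20n}$, $|\bar\xi_i|\le K\sqrt{n/i}$ for all $i$. With \eqref{eq:four}, this gives
\[
\sum_i|\bar\xi_i||g_i|\le K\sqrt n\,T^{1/4}\Big(\sum_{i\le T}i^{-2/3}\Big)^{3/4}\le K\sqrt{nT}\enspace.
\]
Moreover $\exp(\pm\sum(\xi_i-\bar\xi_i)\cdot g_i-\frac12\sum|g_i|^2)$ has mean at most $1$. Let $\mathcal B$ be the event that \eqref{eq:four} holds and $|\sum\xi_i\cdot g_i|>K'\sqrt{nT}$. As $T\le n$, we get $\overline\Pr(\mathcal B)\le e^{-10T}$ for a large enough constant $K'$. By \eqref{eq:transfer}, the total probability over all patterns is at most $6^Te^{K\epsilon^2T-5T}\le e^{-T}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:all}
There is an absolute constant $K_0$ with the following property. Suppose that \ref{H1} and \ref{H2} hold with $\lambda>K_0/\alpha_*^2$. Then for all large enough $n$, for every target density and every initial condition, $\Pr(\D)=1$. In particular \ref{B1} fails, and almost surely the empirical measure $t^{-1}\sum_{s<t}\delta_{X_s}$ does not converge weakly to $\pi$, nor to any other law with a density.
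\end{theorem}

\begin{proof}
Take $k=\lceil n/2\rceil$. By lemmas~\ref{lem:bal} and \ref{lem:sel},
\[
\Delta F^k/u\approx\lambda_n(1-k/n)I+\Sel^k-\Sel^n\gtrsim\lambda I/3-2K\sqrt\lambda\enspace.
\]
By \ref{R1}, $I_t\approx\alpha_t=\alpha_*+(1-\alpha_*)\beta^{-1}\Delta\log\sigma_t$. So almost surely
\[
\liminf_{t\to\infty}\frac1t\Big(\frac{F^k_t}{u}-\frac{\lambda(1-\alpha_*)}{3\beta}\log\sigma_t\Big)\ge\frac{\lambda\alpha_*}3-2K\sqrt\lambda-1\enspace,
\]
which is positive if $K_0$ is large. Both $|F^k_t|$ and $|\log\sigma_t|$ are at most $2d(S_0,S_t)+O(1)$, so $\D$ occurs. The last claim is lemma~\ref{lem:flat} in the appendix.
\end{proof}

\subsection{Local Equilibrium for Gaussian Targets}

For the rest of this section we assume \ref{H3}. The aim is to compute the average of $\Sel^n$. Let $U(x):=|x|^2/2$ and $U_t:=U(X_t)$, and set
\begin{gather*}
R_t:=U(X_t)-U(Y_t),\qquad J_t:=I_t\ind\{R_t<0\},\qquad\Gamma_t:=\E_tJ_t,\\
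s_t:=|S_t^{1/2}X_t|,\qquad\Lambda_t:=m_t+s_t\enspace.
\end{gather*}
As $\Pr_t(\Delta U_t>y)\le e^{-y}$, we have $\langle(\Delta U-L^2)_+\rangle\le n^{-j}$, and we may assume that $\Delta U_t\le L^2$ at regular times. By \ref{R1} and \ref{R2},
\begin{equation}\label{eq:budget}
R_+=(\Delta U)_+-\Delta U\lesssim1\enspace.
\end{equation}
The gradient of $\alpha_t$ in $z_t$ is $-\alpha_t\ind\{R_t<0\}S_t^{1/2}Y_t$. So Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E_t\Sel_t=-n\,\E_t\big[J_t(2\rho\omega\hat p_t+\omega^2z_t)^TB_tS_t^{1/2}Y_t\big]\enspace.
\end{equation}

The step size is faster than the shape: at regular times, $\Delta\log m_t=2h_t+O(aL^3/c)$ and $aL^3/c\le\beta n^{-\delta/2}$. Let $\varphi$ be Lipschitz on $(0,\infty)$ with $|\varphi|\le n^K$, and let $\Psi(m):=\int_1^m\varphi(y)\,dy/y$. Let $\varphi^*(m)$ be the supremum of $|\varphi(y)|+y|\varphi'(y)|$ over $|\log(y/m)|\le3\beta$. At regular times,
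\begin{equation}\label{eq:Psi}
\frac{1-\alpha_*}{2\beta}\Delta\Psi(m_t)=\varphi(m_t)(\alpha_t-\alpha_*)+O\big(n^{-\delta/2}\varphi^*(m_t)\big)\enspace.
\end{equation}
If $\Psi$ is bounded below, it follows from \ref{R1} and \ref{R2} that
\begin{equation}\label{eq:scale}
\varphi(m)(\alpha_*-A)\lesssim n^{-\delta/3}\varphi^*(m)\enspace.
\end{equation}

\begin{lemma}\label{lem:scale}
There are constants $m_*,K_1>0$ such that the times with $m_t<m_*$ are rare, and such that for every $j$ and $1\le x\le L^2$,
\[
\min\big((\Lambda-K_1x)_+,n^j\big)\lesssim K_1(R-x)_+,\qquad\langle\ind\{\Lambda\ge n^j\}\rangle\le Kn^{-j}\enspace.
\]
\end{lemma}

\begin{proof}
By the symmetry $v\mapsto-v$, $A_t\ge\frac12e^{-m_t/2}$. Choose $m_*$ with $\frac12e^{-em_*/2}>\alpha_*$, and apply \eqref{eq:scale} to $\varphi(m)=-n^j\min(1,(m_*/m)^{L^2})$. Here $\varphi^*\le KL^2|\varphi|$, and $|\varphi|\le n^je^{-L^2}$ beyond $em_*$. So $n^j\ind\{m<m_*\}\lesssim0$, which is the first claim.

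The Carbery-Wright inequality \cite{cw} states that a polynomial $R$ of degree at most two in a Gaussian vector satisfies $\Pr(|R|\le y)\le K(y/\sqrt{\E R^2})^{1/2}$. Here $\E_tR_t^2\ge m_t^2/4+s_t^2$. Hence $\Gamma_t\le K\Lambda_t^{-1/2}$, and there is a constant $K_2$ such that
\[
A_t=\Gamma_t+\Pr\nolimits_t(R_t\ge0)\le\alpha_*/4+\Pr\nolimits_t(R_t\ge m_t/K_2)\quad\text{when }m_t\ge K_2\enspace.
\]
Apply \eqref{eq:scale} to $\varphi(m)=\min((m-K_2x)_+,n^j)$, for which $\varphi^*\le K(\varphi+x)$. With \ref{R1},
\[
\varphi(m)\lesssim K\varphi(m)\ind\{R\ge m/K_2\}\le K(R-x)_+\enspace.
\]
This gives the second claim at the times where $s_t\le20m_t$. At the other times $\Pr_t(R_t\ge\Lambda_t/5)\ge1/5$, and \ref{R1} gives it directly. The third claim follows by taking $x=1$ and using \eqref{eq:budget}.
\end{proof}

From now on $m_t\ge m_*$ at regular times. The next lemma replaces a mixing estimate. It holds however ill-conditioned $C_t$ is.

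\begin{lemma}\label{lem:rev}
Let $\psi$ be an odd measurable function with $|\psi|\le1$, possibly depending on $n$. Let $(\vartheta_t)$ be a random sequence with $|\vartheta_t|\le1$ and $|\Delta\vartheta|\approx0$. Then $\vartheta\,\psi(\Delta U)\approx0$.
\end{lemma}

\begin{proof}
Let $M:=\lceil n^{\eta_1}\rceil$, with $0<\eta_1<\delta/4$ so small that $M|\Delta\vartheta|\approx0$. Cut time into blocks of length $T:=M\lfloor n^{1+\delta/4}/M\rfloor$, and blocks into cells of length $M$. For a block, let $\Sigma$ be the sum over its cells of $|\sum_{\rm cell}\psi(\Delta U_t)|$. After freezing $\vartheta$ on each cell, it suffices to show that $\Sigma/T\approx0$.

Discard the blocks which contain a rare time or a time with $m_t>n^3$. By lemma~\ref{lem:scale}, their frequency is at most $1/n$. We claim that the other blocks, apart from a rare set, satisfy
\begin{equation}\label{eq:second}
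2\Sigma\le KT/\sqrt M+\sqrt M\,(U_{t_0}-U_{t_0+T}+L^2)\enspace.
\end{equation}
This is enough, because the sum of $U_{t_0}-U_{t_0+T}$ over these blocks is at most $U_0$ plus the sum of $(\Delta U)_+$ over the excluded ones.

The claim is trivial for a block without acceptance, so we may assume that $Q_{t_0}\le4n$. Take $t_0=0$ and coordinates in which $C_0=\Id$. On each cell, let $\bar\sigma_t$ be the initial step size of the cell, with $\log(\sigma/\sigma_0)$ rounded down to $M\beta\mathbb Z$. Let $\varsigma_t=\pm1$ be the sign of the cell sum. The code $(\bar\sigma,\varsigma)$ takes at most $6^{T/M}$ values. On the event of lemma~\ref{lem:freeze}, and in a block which is not discarded:
\begin{itemize}
\item $S_t$ is $M^{-1/2}$-close to $\bar S_t:=\bar\sigma_t^2\Id$;
\item $\max\bar\sigma\le n^2\min\bar\sigma$;
\item $X_T$ lies in the ball $\mathcal O$ of centre $X_0$ and radius $nT\max\bar\sigma$.
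\end{itemize}
Fix such a code, and the time $t_1$ of the first acceptance. Under $\overline\Pr$, $X$ is a Markov chain whose kernels are reversible for $\pi$. Let $\bar\psi_t(x)$ be the mean of $\psi(\Delta U)$ for one step of the $t$-th kernel from $x$. Summing over $t_1<t<T$, set
\[
\Sigma^{\to}:=\sum\varsigma_t\big(\psi(\Delta U_t)-\bar\psi_t(X_t)\big),\qquad
\Sigma^{\leftarrow}:=\sum\varsigma_t\big(\psi(\Delta U_t)+\bar\psi_t(X_{t+1})\big)\enspace.
\]
The terms $\bar\psi$ telescope within cells. So when the code is the true one, $2\Sigma\le\Sigma^\to+\Sigma^\leftarrow+4T/M$.

The sum $\Sigma^\to$ is a martingale, and Hoeffding's lemma bounds the mean of $\exp(\Sigma^\to/\sqrt M)$ by $e^{T/M}$. As $\psi$ is odd, the same holds for $\Sigma^\leftarrow$ when the kernels are run in reverse order from any given $X_T$. By detailed balance, starting the forward chain from Lebesgue measure at time $t_1+1$ and weighting it by $e^{U_T-U_{t_1+1}}$ is the same as starting the reversed chain from Lebesgue measure at time $T$. On the event that the first acceptance is at $t_1$, the density of $X_{t_1+1}$ is at most $(\min\bar\sigma)^{-n}$. Restricting to that event,
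\[
\overline\E\Big[e^{\Sigma^\leftarrow/\sqrt M+U_T-U_{t_1+1}};\,X_T\in\mathcal O\Big]\le\frac{{\rm vol}(\mathcal O)}{(\min\bar\sigma)^n}\,e^{T/M}\le n^{6n}e^{T/M}\le e^{2T/M}\enspace.
\]
By Markov's inequality, the event
\[
\Sigma^\to+\Sigma^\leftarrow>2K'T/\sqrt M+\sqrt M(U_{t_1+1}-U_T),\qquad X_T\in\mathcal O,
\]
then has $\overline\Pr$-probability at most $2e^{(2-K')T/M}$. Apply \eqref{eq:transfer}, and sum over the codes and over $t_1$. For a large constant $K'$, the result is at most $e^{-T/M}$. Since $U_{t_1+1}\le U_0+L^2$, this proves \eqref{eq:second}.
\end{proof}

Call a sequence $f\ge0$ \textit{null} if $\min(f,n^j)\approx0$ for every $j$.

\begin{corollary}\label{cor:energy}
We have $\Delta U\approx0$, $(|\Delta U|-L^2)_+\approx0$ and $I\approx\alpha_*$. The sequence $(\Lambda-L^3)_+$ is null.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:rev} gives $[\Delta U]_{L^2}\approx0$. Hence
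\[
0\le(R-L^2)_+=[\Delta U]_{L^2}+(\Delta U-L^2)_+-\Delta U\lesssim0\enspace.
\]
This gives the first two relations and, by lemma~\ref{lem:scale}, the last claim. For $I\approx\alpha_*$, apply \eqref{eq:scale} to $\pm\varphi$, where $\varphi=1$ on $[m_*,2L^3]$, $\varphi=0$ outside $[m_*/2,4L^3]$, and $\varphi^*\le K$.
\end{proof}

We can now evaluate the selection term. On acceptance, let $\zeta_t:=p_{t+1}^TC_tp_{t+1}/(\tr C_t)^2$, which is at most $\tq^+_t$.

\begin{lemma}\label{lem:deficit}
There is a set of regular acceptances, with indicator $I'$, on which $m\le L^K$, $\tq^+\le L^K$ and $\zeta\le cL^K$, and such that
\[
(I-I')(1+\tq^+)\approx0,\qquad\Sel^n\approx-I'm\,\tq^+\enspace.
\]
\end{lemma}

\begin{proof}
Let $t_1<t_2<\cdots$ be the acceptance times and $\tau_i:=t_i-t_{i-1}$. In this proof an index $i$ refers to time $t_i$, and such sequences are taken to be zero at rejections. The vector $y_i:=\sigma_ip_{t_i+1}/\omega$ satisfies
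\[
y_i=(1-\epsilon_i)y_{i-1}+v_i,\qquad 1-\epsilon_i:=\rho\,\sigma_i/\sigma_{i-1}\enspace.
\]
By \eqref{eq:run}, we may assume that at a regular acceptance $\sigma$ has grown by a factor at most $e^{\beta L^2}$ since any time of $[t_{i-1},t_i]$, and that $\tilde Q_{i-1}\le4n$. Then
\[
\epsilon_i\ge c/2,\qquad|\epsilon_i-c|\le2\beta\tau_i,\qquad S_i\le(1+KL^2/n)S_{i-1}\enspace.
\]
The point $\bar X_i:=Y_i-y_i$ is a moving average: $\bar X_i=(1-\epsilon_i)\bar X_{i-1}+\epsilon_iX_i$. Define
\begin{gather*}
\mu_i:=|S_i^{1/2}\bar X_i|,\qquad P_i:=\omega^2|y_i|^2=m_i\tq^+_i,\\
w_i:=\omega^2\big(U(Y_i)-U(\bar X_i)\big)=\omega^2y_i\cdot Y_i-P_i/2\enspace.
\end{gather*}
Expanding the squares gives
\begin{align}
P_i&=(1-\epsilon_i)^2P_{i-1}+\omega^2\big(2(X_i-\bar X_i)\cdot v_i+|v_i|^2\big),\label{eq:P}\\
w_i&=(1-\epsilon_i)w_{i-1}+\epsilon_i(1-\epsilon_i)P_{i-1}/2+\omega^2\Delta U_i\enspace.\label{eq:w}
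\end{align}
The vector $X_i-\bar X_i=\rho\sigma_ip_{t_i}/\omega$ is known before $v_i$ is drawn. So by lemma~\ref{lem:reg}, at regular acceptances $\mu_i$, $P_i$ and $|w_i|$ are at most $n^2\Lambda_i$, and
\begin{align*}
\mu_i&\le(1-\epsilon_i/2)\mu_{i-1}+\epsilon_is_i,\\
P_i&\le(1-\epsilon_i/2)P_{i-1}+KcL^2(\Lambda_i+\mu_i),\\
|w_i|&\le(1-\epsilon_i/2)|w_{i-1}|+\epsilon_iP_{i-1}+2c|\Delta U_i|\enspace.
\end{align*}

\textit{A priori bounds.} Suppose that at regular acceptances $0\le F_i\le n^2\Lambda_i$ and
\[
F_i\le(1-\epsilon_i/2)F_{i-1}+\epsilon_ix/2+cN_i\enspace,
\]
where $x=L^K$ and $N$ is null. We claim that $c^{-1}|\epsilon_i|(F_{i-1}-x)_+$ is null, and hence so is $(F-x)_+$. Indeed, let $\bar F:=\min((F-x)_+,n^{j+3})$. If $F_{i-1}\le x+n^{j+3}$, then
\[
\bar F_i\le(1-\epsilon_i/2)\bar F_{i-1}+\min(cN_i,n^{j+3})\enspace.
\]
Otherwise $\bar F_i\le\bar F_{i-1}$, and this case has frequency at most $Kn^{-j-1}$ by lemma~\ref{lem:scale}. Summing proves the claim.

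The claim applies to $\mu$. Indeed $s_i\le2s_t$ for $t_{i-1}<t\le t_i$, so
\[
c^{-1}\epsilon_i(s_i-2L^3)_+\le2\tau_i(s_i-2L^3)_+\le4\sum_{t_{i-1}<t\le t_i}(s_t-L^3)_+\enspace,
\]
which is null by corollary~\ref{cor:energy}. It then applies to $P$, and then to $|w|$. Fix a level $x=L^K\ge L^3$ which works for all three.

Set $I'=1$ at the $i$-th acceptance if the acceptances $i-1$ and $i$ are regular, and if $\Lambda$, $|\Delta U|$, $\mu$, $P$ and $|w|$ are at most $2x$ at both. Then $I-I'\approx0$, and each of these five quantities is null on the other acceptances. The stated bounds and the first relation follow from $\tq^+_i=P_i/m_i$ and
\[
\zeta_i=\omega^2|S_i^{1/2}y_i|^2/m_i^2\le\omega^2(s_i+\mu_i+|S_iz_i|)^2/m_*^2\enspace.
\]

\textit{Averages.} By \eqref{eq:w},
\[
(w_i-w_{i-1})/c=(2-c)\Delta U_i-w_{i-1}+P_{i-1}/2+e_i\enspace,
\]
where $|e_i|\le K(c+|\epsilon_i-c|/c)(|w_{i-1}|+P_{i-1})$ at regular acceptances. This error is null. Below the level $x$ this follows from $\beta\tau_i/c\approx0$, and above it from the claim. Apply \ref{R2} to $[w_i]_{2x}/c$, and use $I'\Delta U\approx0$. This gives $I'(w_{i-1}-P_{i-1}/2)\approx0$. When $I'=1$, \eqref{eq:P} and \eqref{eq:w} show that $w$ and $P$ change by at most $L^K\epsilon_i$, and $I'\epsilon_i\approx0$. Therefore
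\begin{equation}\label{eq:virial}
I'(w-P/2)\approx0\enspace.
\end{equation}
For the same reason, $[2w+P]_{6x}/(6x)$, held constant between acceptances, is an allowed weight in lemma~\ref{lem:rev}. Taking $\psi={\rm sign}$, for which $\psi(\Delta U)=2J-I$, we get
\begin{equation}\label{eq:half}
I'(J-1/2)(2w+P)\approx0\enspace.
\end{equation}
Finally, $\E_t|\Sel^n_t|\le K\sqrt n$ when $Q_t\le4n$, so the times with $\Lambda_t>n$ can be ignored. At the times with $Q_t\le4n$ and $\Lambda_t\le n$, \eqref{eq:ibp} and \ref{R1} let us replace $\Sel^n$ by
\[
-J(2\rho\omega\sigma_tp_t+\omega^2v_t)\cdot Y_t=-J\big(2w+P-\omega^2(\Delta U+|v|^2/2)\big)\enspace,
\]
which is bounded there by $n^K(1+|z_t|^2)$. So $\Sel^n\approx-I'J(2w+P)$. By \eqref{eq:half} and \eqref{eq:virial}, $\Sel^n\approx-I'P$.
\end{proof}

\begin{lemma}\label{lem:ell}
With $\ell:=-2\Phi^{-1}(\alpha_*/2)$, we have $I'\tq^+(m-\ell^2)\approx0$.
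\end{lemma}

\begin{proof}
We first remove the times at which a few eigenvalues dominate. Let $\nu:=\tr C^2/(\tr C)^2\le1$. On acceptance,
\[
\nu_{t+1}=\frac{\nu_t+2a\zeta+(a\tq^+)^2}{(1+a\tq^+)^2}\enspace.
\]
So at regular acceptances $|\Delta\nu|\le Ka\tq^+$ and $\Delta\nu/a\le2\zeta+a(\tq^+)^2-\nu\tq^+$. By \ref{R2} and lemma~\ref{lem:deficit}, $I'\nu\tq^+\approx0$. Choose $0<\eta_0<\delta/4$ with $n^{\eta_0}I'\nu\tq^+\approx0$, and set $\chi_t:=(1-n^{\eta_0}\nu_t)_+$. Then $I'(1-\chi)\tq^+\approx0$. By \ref{R3}, it remains to prove that
\begin{equation}\label{eq:chi}
\chi\,[m-\ell^2]_1^2\approx0\enspace.
\end{equation}

Let $A^0(m,s)$ and $\Gamma^0(m,s)$ be the values that $A$ and $\Gamma$ would take if $R$ had law $\Nl(-m/2,s^2)$. With the Mills ratio $\mathcal M(y):=\Phi(-y)/\Phi'(y)$,
\begin{gather*}
\Gamma^0=e^{(s^2-m)/2}\,\Phi\big(\tfrac m{2s}-s\big),\qquad A^0=\Gamma^0+\Phi\big(-\tfrac m{2s}\big),\\
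D:=A^0-2\Gamma^0=\Phi'\big(\tfrac m{2s}\big)\Big(\mathcal M\big(\tfrac m{2s}\big)-\mathcal M\big(s-\tfrac m{2s}\big)\Big)\enspace.
\end{gather*}
On $m\ge m_*/2$ their derivatives are at most $K(1+s)$. We claim that for $m\ge m_*$ and $s\ge0$,
\begin{equation}\label{eq:point}
[m-\ell^2]_1\,(\alpha_*-A^0)\ge[m-\ell^2]_1^2/K-K|D|\enspace.
\end{equation}
For large $m$ this holds because $\Gamma^0\le K/\sqrt m$. Let $m$ range over a compact interval. As $\mathcal M'<0$, $D$ vanishes only at $s=\sqrt m$, where its zero is simple. Its limits at $s=0$ and $s=\infty$ are $-e^{-m/2}$ and $1/2$. So $|D|\ge\min(1,|s-\sqrt m|)/K$, whence $|A^0-2\Phi(-\sqrt m/2)|\le K|D|$. The function $2\Phi(-\sqrt m/2)$ has a negative derivative and equals $\alpha_*$ at $m=\ell^2$. This proves \eqref{eq:point}.

By corollary~\ref{cor:energy}, we can restrict to regular times with $\Lambda_t\le2L^3$. Suppose that $\chi_t>0$. Then $R_t$ differs from a $\Nl(-m_t/2,s_t^2)$ variable by $(z_t^TS_tz_t-m_t)/2$, whose variance is $m_t^2\nu_t/2\le n^{-\eta}$. That Gaussian variable has a bounded density near $0$, since $m_t\ge m_*$. Hence $|A-A^0|+|\Gamma-\Gamma^0|\le n^{-\eta}$. Also $|\Delta m|+|\Delta s|\le K|S_tz_t|+K\Lambda_t/n\le n^{-\eta}$. At all regular times, $|\Delta\chi|\le\beta n^{-\delta/4}$.

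So $\chi D(m,s)$ is an allowed weight in lemma~\ref{lem:rev}. With $\psi={\rm sign}$ and \ref{R1}, we obtain $\chi D\,(A-2\Gamma)\approx0$. Thus $\chi D^2\approx0$, and $\chi|D|\approx0$.

Take $\varphi$ equal to $[m-\ell^2]_1$ on $[m_*,2L^3]$ and to $0$ outside $[m_*/2,4L^3]$, with $\varphi^*\le K$. Then $|\Psi|\le L$. Applying \ref{R2} to $\chi\Psi(m)/\beta$ and using \eqref{eq:Psi}, we get $\chi\varphi(m)(\alpha_*-A^0)\approx0$. Together with \eqref{eq:point}, this gives \eqref{eq:chi}.
\end{proof}

\subsection{The Critical Learning Rate}

Let $\kappa_t:=\tr C_t\,\tr C_t^{-1}$. This is within a factor $n^2$ of the condition number of the proposal relative to the target. The quantity which moves at constant speed is
\[
V_t:=\log\tr C_t^{-1}+\frac{\ell^2}{n\omega^2}\log\tr C_t\enspace.
\]
As $\det C_t=1$, both logarithms are positive, and $\frac{\ell^2}{n\omega^2}\log\kappa_t\le V_t\le\log\kappa_t$. Let $\W_t$ be the event $\{\kappa_t<n^8(1+|X_t|^2)\}$.

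\begin{proposition}\label{prop:speed}
Assume \ref{H1} and \ref{H3}. For all large enough $n$ there is a random variable $Z$, bounded in probability on admissible sets, such that for all $t$, $U_t\le t+Z$ and
\[
\big|V_t-V_0-\alpha_*(\lambda_n-\ell^2)ut\big|\le n^{-\eta}ut+Z+\sum_{s<t}\ind_{\W_s}\enspace.
\]
\end{proposition}

\begin{proof}
The bound on $U_t$ follows from $\Delta U\approx0$. By \eqref{eq:table} and lemma~\ref{lem:deficit}, $\Delta F^+/a\approx I'\tq^+-I$. So lemmas~\ref{lem:bal}, \ref{lem:deficit} and \ref{lem:ell} give
\begin{equation}\label{eq:bulk}
n\omega^2I(\tq^n-1)\approx-\lambda_nI-\ell^2(I+\Delta F^+/a)\enspace.
\end{equation}

Outside $\W_t$, the narrowest directions of the proposal feel no selection. Indeed $\|B^-S^{1/2}\|\le\sqrt{m/\kappa}$. So when $Q_t\le4n$ and $m_t\le n^2$, \eqref{eq:ibp} gives
\[
|\E_t\Sel_t^-|\le Kn^{7/2}\sqrt{(1+|X_t|^2)/\kappa_t}\enspace,
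\]
which is $O(n^{-1/2})$ outside $\W_t$. In any case $\E_t|\Sel^-_t|\le Kn^{3/2}$ when $Q_t\le4n$, and the times with $m_t>n^2$ have frequency at most $Kn^{-2}$. Hence $\Sel^-\approx0$ up to a term $O(n^{3/2})\ind_{\W}$. Such a term is understood in all the remaining relations.

By \eqref{eq:table} and \eqref{eq:bal},
\[
n\omega^2I(\tq^--1)\approx-2\lambda_n\big(1+O(n^{-\eta})\big)I\tq^-\enspace.
\]
The right side is non-positive, so $I\tq^-\lesssim1$. Dividing by $n\omega^2\ge n^\delta$ then shows that $I\tq^-\approx I$. Substituting back,
\begin{equation}\label{eq:edge}
n\omega^2I(\tq^--1)\approx-2\lambda_nI\enspace.
\end{equation}
At regular acceptances, $\Delta F^-=a(\tq^n-\tq^-)+O(a^2n(1+\tq^-))$. Subtracting \eqref{eq:edge} from \eqref{eq:bulk} gives
\[
\Delta F^-/u\approx(\lambda_n-\ell^2)I-\ell^2\Delta F^+/a\enspace.
\]
As $I\approx\alpha_*$, this reads $\Delta V/u\approx\alpha_*(\lambda_n-\ell^2)$. Since $un^{3/2}\to0$, the proposition follows.
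\end{proof}

Call a sequence of initial conditions, in a fixed dimension, \textit{ill-conditioned} if it is admissible and $\kappa_0\to\infty$ along it.

\begin{theorem}\label{th:gauss}
Suppose that \ref{H1} and \ref{H3} hold with $\lambda\ne\ell^2$. Let $r$ be given by \eqref{eq:r}, and let $\epsilon\in(0,1)$. The following holds for all large enough $n$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda>\ell^2$, then $\Pr(\D)>0$ for every initial condition. So \ref{B1} fails, and with positive probability the empirical measure does not converge to $\pi$. Along an ill-conditioned sequence, with probability tending to one, $\D$ occurs and all limit points of $V_t/t$ lie in $[(1-\epsilon)r,(1+\epsilon)r]$.
\item If $\lambda<\ell^2$, then $\Pr(\D)=0$ for every initial condition. Along an ill-conditioned sequence, with probability tending to one, the learning time $\tau:=\inf\{t:\kappa_t\le\log^2\kappa_0\}$ satisfies
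\[
(1-\epsilon)V_0/|r|\le\tau\le(1+\epsilon)V_0/|r|\enspace.
\]
\end{enumerate}
In both cases, all limit points of the acceptance frequency are almost surely within $\epsilon$ of $\alpha_*$.
\end{theorem}

\begin{proof}
The last claim follows from $I\approx\alpha_*$. As $\alpha_*(\lambda_n-\ell^2)u/r\to1$, proposition~\ref{prop:speed} gives, for large $n$,
\begin{equation}\label{eq:final}
|V_t-V_0-rt|\le\epsilon|r|t/4+Z+\sum_{s<t}\ind_{\W_s},\qquad|X_t|^2\le2t+2Z\enspace.
\end{equation}
Fix such an $n$. Along an ill-conditioned sequence, $V_0\to\infty$, and $Z\le\sqrt{V_0}$ with probability tending to one.

(i) Suppose that $Z\le\sqrt{V_0}$ and that $V_0$ is large. If no $\W_s$ occurs before time $t$, then
\[
\log\kappa_t\ge V_t\ge(V_0+rt)/2>\log\big(n^8(1+2t+2Z)\big)\enspace,
\]
so $\W_t$ does not occur either. By induction it never does, and \eqref{eq:final} locates the limit points of $V_t/t$. Then $\log\kappa_t$ grows linearly, so $\D$ occurs.

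For an arbitrary initial condition it now suffices, by the Markov property, to reach with positive probability states of a fixed admissible set with $\kappa$ as large as we wish. Consider the following moves.
\begin{enumerate}
\item Reject many distant candidates, so that $\sigma$ becomes very small.
\item Accept a step of unit length. Then $|p|$ and $\kappa$ are as large as we wish, while $\sigma|p|$ stays bounded.
\item Accept the bounded step $-\rho\sigma p/\omega$. This sets $p$ to $0$ and leaves $C$ unchanged.
\item Reject candidates with $\alpha_t$ close to $0$ or close to $1$, until $|\log m|<1$.
\end{enumerate}
Each decision has positive probability, the candidates have positive densities, and the final state is continuous in the candidates. So every neighbourhood of that state is reached with positive probability. The claim on the empirical measure is lemma~\ref{lem:flat}.

(ii) As $V_t\ge0$, \eqref{eq:final} shows that the times at which $\W_t$ occurs have lower density at least $|r|/2\ge n^{-4}$. By lemma~\ref{lem:scale}, infinitely many of them have $m_*\le m_t\le n^5$. At those times $\kappa_t=O(t)$ and the eigenvalues of $S_t$ lie in $[m_t/\kappa_t,m_t]$, so $d(S_0,S_t)=O(\log t)$. Hence $\Pr(\D)=0$.

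Now suppose that $Z\le\sqrt{V_0}$ and that $V_0$ is large. For $t\le2V_0/|r|$ we have $n^8(1+|X_t|^2)=O(\log\kappa_0)$. So no $\W_t$ occurs before $\min(\tau,2V_0/|r|)$. The upper bound on $\tau$ then follows from \eqref{eq:final} and $V_t\ge0$. The lower bound follows from \eqref{eq:final} and $V_\tau\le2\log\log\kappa_0=o(V_0)$.
\end{proof}

\section{Applications}\label{sec:appli}

\subsection{Tuning the Learning Phase}

In the setting of theorem~\ref{th:gauss}(ii), the learning time is, to leading order,
\[
\frac{2c_c\,n^3\log\tr C_0^{-1}+\ell^2n^2\log\tr C_0}{\alpha_*\,\lambda\,(\ell^2-\lambda)}\enspace.
\]
Whatever the shape of $C_0$, this is smallest at $\lambda=\ell^2/2$. For $\alpha_*=0.234$, the critical rate is $c_1\simeq5.67/n^2$ and the best rate is $c_1\simeq2.83/n^2$. The default $\lambda=5/3$ of \cite{cho} is subcritical, and it reaches $83\%$ of the best speed.

Take $\alpha_*=0.234$ and the defaults $\lambda=5/3$ and $c_c\sim2/\sqrt n$. If the initial proposal underestimates one variance of the target by a very large factor $\kappa$, learning takes about $2.6\,n^{5/2}\log\kappa$ steps. This time is proportional to $c_c$, so a path with $c_c=n^{\delta-1}$ reduces it to the order $n^{2+\delta}\log\kappa$. If one variance is overestimated by the factor $\kappa$ relative to the others, learning takes about $3.6\,n^2\log\kappa$ steps, for any $c_c$ allowed by \ref{H1}.

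\subsection{Slowly Decaying Rates}

In \cite{cho}, the rates $\beta$ and $c_1$ are divided by a factor $\gamma>1$ at each acceptance. Let $\Pr_\gamma$ be the law of that algorithm. Large initial rates rule out a probability bound which is uniform in $\gamma$.

\begin{corollary}
Suppose that $n$ and the initial rates are as in theorem~\ref{th:all}. For every target density, every initial condition and every compact set $\mathcal C$ of positive definite matrices, $\inf_t\Pr_\gamma(S_t\in\mathcal C)\to0$ as $\gamma\downarrow1$.
\end{corollary}

\begin{proof}
By theorem~\ref{th:all}, $\Pr_1(S_t\in\mathcal C)$ is as small as we wish for some $t$. Given the history $(v_s,I_s)_{s<t}$, both $S_t$ and the density of this history are continuous in $\gamma$. By Scheff\'e's lemma, the law of $S_t$ converges weakly as $\gamma\downarrow1$. The result follows because $\mathcal C$ is closed.
\end{proof}

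\appendix
\section*{Appendix}

\begin{lemma}\label{lem:flat}
Almost surely on $\D$, if $t^{-1}\sum_{s<t}\delta_{X_s}$ converges weakly to a probability measure, then this measure is carried by an affine hyperplane.
\end{lemma}

\begin{proof}
Here $n$ is fixed. We have $e^{2h_s}b_s^{-1}S_s\le S_{s+1}\le e^{2h_s}b_sS_s$. Since $\log^2b_s\le aI_s\tilde Q_s$, \eqref{eq:Q} gives $\sum_{s<t}\log^2b_s=O(t)$. So the sum of $\log b_s$ over any $\epsilon t$ times before $2t$ is $O(\sqrt\epsilon\,t)$. By the Borel-Cantelli lemma, $|z_s|\le s$ and $|v_s|\ge\|S_s\|^{1/2}s^{-2}$ for all large $s$.

Suppose that the empirical measures converge to $\mu$. An acceptance with $\|S_s\|\ge s^6$ is a jump of length at least $s$. By tightness such acceptances have density zero. By the martingale law of large numbers, the sum of $\alpha_s$ over the times $s<t$ with $\|S_s\|\ge s^6$ is then $o(t)$. Since $\Delta\log\|S_s\|\le2\beta\alpha_s+\log b_s$, it follows that $\log\|S_t\|\le o(t)$.

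So on $\D$ there are $\eta>0$ and unit vectors $e_t$ with $e_t^TS_te_t\le e^{-4\eta t}$ for all large $t$. For $\epsilon$ small enough, $e_t^TS_se_t\le e^{-2\eta t}$ throughout the window $t\le s\le(1+\epsilon)t$. Hence $|e_t\cdot(X_s-X_t)|\le2t^2e^{-\eta t}$ on this window. The empirical measures of these windows also converge to $\mu$. In particular $e_t\cdot X_t$ is bounded, and along a subsequence $e_t\to e$ and $e_t\cdot X_t\to y$. Then $\mu$ is carried by $\{x:e\cdot x=y\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{am} C. Andrieu and \'E. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. \textit{Ann. Appl. Probab.} 16, 2006.
\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \textit{Math. Res. Lett.} 8, 2001.
\bibitem{cho} A. Chotard. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.
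\bibitem{cah} A. Chotard, A. Auger and N. Hansen. Cumulative step-size adaptation on linear functions. arXiv:1212.0139, 2012.
\bibitem{crr} O. F. Christensen, G. O. Roberts and J. S. Rosenthal. Scaling limits for the transient phase of local Metropolis-Hastings algorithms. \textit{J. R. Stat. Soc. B} 67, 2005.
\bibitem{gis} A. Gissler. \textit{Linear convergence of evolution strategies with covariance matrix adaptation}. PhD thesis, 2024.
\bibitem{gis2} A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
\bibitem{gpv} M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \textit{Comm. Math. Phys.} 118, 1988.
\bibitem{hst} H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. \textit{Bernoulli} 7, 2001.
\bibitem{ho} N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. \textit{Evol. Comput.} 9, 2001.
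\bibitem{ish} C. Igel, T. Suttorp and N. Hansen. A computational efficient covariance matrix update and a $(1+1)$-CMA for evolution strategies. \textit{GECCO}, 2006.
\bibitem{jlm} B. Jourdain, T. Leli\`evre and B. Miasojedow. Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. \textit{Ann. Appl. Probab.} 25, 2015.
\bibitem{lz} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \textit{Ast\'erisque} 157--158, 1988.
\bibitem{mul} C. L. M\"uller. Exploring the common concepts of adaptive MCMC and covariance matrix adaptation schemes. \textit{Dagstuhl Seminar Proceedings} 10361, 2010.
\bibitem{new} C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. \textit{Comm. Math. Phys.} 103, 1986.
\bibitem{rgg} G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \textit{Ann. Appl. Probab.} 7, 1997.
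\bibitem{rr} G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \textit{J. Appl. Probab.} 44, 2007.
\bibitem{sv} E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. \textit{Ann. Appl. Probab.} 20, 2010.
\bibitem{v1} M. Vihola. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? \textit{Electron. J. Probab.} 16, 2011.
\bibitem{v2} M. Vihola. On the stability and ergodicity of adaptive scaling Metropolis algorithms. \textit{Stochastic Process. Appl.} 121, 2011.
\end{thebibliography}

\end{document}
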